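# On Reinforcement Learning with Adversarial Corruption: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Yang, Du and Wang (2021) showed that their algorithm CR-MVP has regret $\tilde O(\sqrt{SAK}+S^2A+CSA)$ in episodic tabular MDPs with corrupted observations. Here $S$, $A$ and $K$ count states, actions and episodes, $C$ is the known corruption level, and the horizon enters only through logarithms. We give a short proof of this theorem for the same algorithm, constants and adversary. Adding two squares to the optimistic value function cancels all variance terms within a single Bellman step. The regret then follows by telescoping and counting. The only result we import is the empirical Bernstein inequality.

## 1. Introduction

A reinforcement learning agent learns from what it observes, so an adversary who falsifies a few observations can mislead it for a long time. Wu et al. (2021) bounded this damage. Their main theorem says that $C$ corruptions, chosen after seeing the agent's actions, add only $\tilde O(CSA)$ to the regret $\tilde O(\sqrt{SAK}+S^2A)$ known without corruption.

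Their proof builds on the analysis of MVP (Zhang et al., 2021), whose main difficulty is a circularity. The regret is bounded by cumulative variances, and those variances are bounded by cumulative estimation errors, which again involve variances. Each sum needs its own martingale estimate, and the resulting inequalities must then be solved together. This paper addresses the following question:

*Can the bound be proved without estimating any cumulative variance?*

### 1.1. Our Contributions

We answer yes, and reprove Theorem 1 of Wu et al. (2021) in full. Their lower bound and block MDP application are not treated here.

- We show that if $V$ is the optimistic value function, then $V+(V-V^*)^2+\eta(1-V^*)^2$ satisfies a Bellman inequality with no variance term. The proof adds three one-line inequalities.
- We prove optimism directly, without an auxiliary monotone function. One Hellinger bound controls both the empirical variances and the error caused by planning with data-dependent values.
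- We stop the accounting of an episode at its first false state or replanning, at a cost of 2. The proof therefore never follows a misled agent.

The table compares the two routes.

| Task | Analysis through MVP | This paper |
|---|---|---|
| Optimism | Monotonicity of an auxiliary function | Triangle inequality and AM–GM |
| Variances | Cauchy–Schwarz over time, then high-probability bounds on variance sums | Cancellation within one step |
| Martingale terms | A Freedman-type bound for each sum | One use of $e^{-y}\le 1-y/2$ |
| Last step | Solving recursive or coupled inequalities | Choosing $\eta$ |

## 2. Related Work

**Learning with Corruption.** Adversarial corruption was studied for bandits by Lykouris et al. (2018) and for episodic MDPs by Lykouris et al. (2019). Jin et al. (2023) allow both losses and transitions to be adversarial. These works use different corruption models. The only earlier proof we know of the theorem considered here is that of Wu et al. (2021).

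**Episodic Tabular MDP.** Zhang et al. (2021) control cumulative variances by a recursion over higher moments. Later analyses replace the recursion with self-bounding arguments (Chen et al., 2022; Zhou et al., 2023), but still estimate variance sums and solve for the regret. Zhou et al. (2026) remove even the $\log H$ factors when there is no corruption, at the price of an additive $S^8A^3$.

The closest analysis is that of Lee & Oh (2025). We take three devices from it: splitting $\sqrt{\mathrm{Var}/n}$ with a free parameter, paying for variances with differences of squared value functions, and stopping an episode when a count doubles. They study a different algorithm, with neither empirical variances nor corruption, so their result does not give the present theorem. Their proof uses six concentration events and an additional variance argument to limit the failure of optimism. Here the whole variance analysis is Lemma 3.

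**Standard Tools.** Doubling updates go back to Jaksch et al. (2010). Comparisons between the standard deviations of $V$ and $V^*$ appear in Azar et al. (2017) and Zanette & Brunskill (2019). Inequalities relating means, variances and Hellinger distance are standard, and Wang et al. (2024) use them for horizon-free bounds. We prove the versions we need.

## 3. Preliminaries

### 3.1. Notations

We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$. For a distribution $p$ and a function $f$, the mean is $pf$ and the standard deviation is $\sigma_p(f)$. Recall that $\sigma_p$ is a seminorm, and that $\sigma_p(f)^2\le pf$ when $0\le f\le1$. Products and square roots of vectors are taken coordinatewise. For a confidence level $\delta\in(0,1)$, put $\iota=\log(SAHK/\delta)$.

### 3.2. Problem Formulation

The agent plays $K$ episodes of $H$ steps in an MDP with $S$ states and $A$ actions. Action $a$ in state $s$ produces a reward with mean $r(s,a)$ and a next state with law $P_{s,a}$. The optimal value from step $h$ on is $V_h^*$.

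**Assumption 1 (Bounded Total Reward).** *Rewards are nonnegative, and under every policy their sum over an episode is almost surely at most 1.*

In particular, we may take all rewards to lie in $[0,1]$. Call $(s,h)$ *reachable* if some policy is in state $s$ at step $h$ with positive probability. Assumption 1 bounds $V_h^*(s)$ only for reachable $(s,h)$, whereas an adversary can display any state. We therefore use the truncated optimal value

$$U_{H+1}=0,\qquad U_h(s)=\min\Big\{1,\ \max_a\big[r(s,a)+P_{s,a}U_{h+1}\big]\Big\}.$$

By backward induction, the truncation changes nothing at a reachable $(s,h)$. At such a point,

$$U_h(s)=V_h^*(s)\ge r(s,a)+P_{s,a}U_{h+1}\quad\text{for every }a. \tag{1}$$

#### 3.2.1. Episodic Tabular MDP with Adversarial Corruptions

Each step gives the agent a *record*, consisting of the displayed state, the action, the displayed reward and the displayed next state. The adversary sees the entire past, including the current action, and intervenes at most $C$ times. One intervention may falsify a displayed state and the displayed rewards immediately before and after it. True states and rewards are not altered. This is the strong adversary of Wu et al. (2021).

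We use only two consequences of this model: **at most $C$ displayed states are false, and at most $2C$ records are false.** Displayed rewards are understood to lie in $[0,1]$, since any other value is visibly false and can be clipped.

Let $s_h^k,a_h^k$ be the true states and actions of episode $k$. Let $\mathbb E_k$ condition on everything up to and including $s_1^k$. The regret is measured in true rewards:

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-\tilde V^k\big),\qquad \tilde V^k=\mathbb E_k\sum_{h=1}^H r(s_h^k,a_h^k)\le 1 .$$

## 4. A Potential for Corruption Robust Monotonic Value Propagation

We first recall the algorithm. Its constants are $c_1=460/9$, $c_2=\sqrt8$ and $c_3=544/9$.

> **Algorithm 1: CR-MVP** (Wu et al., 2021)
>
> Start with $Q_h\equiv V_h\equiv1$ for $h\le H$, and $V_{H+1}\equiv0$. At step $h$, play an action maximizing $Q_h$ at the displayed state.
>
> Whenever the number of records of a pair $(s,a)$ reaches $C+2^i$ for an integer $i\ge0$, *update* that pair. Set $m(s,a)=2^i$, and let $\tilde r(s,a)$ and $\tilde P_{s,a}$ be the mean reward and next-state distribution of its records.
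>
> After each update, recompute for $h=H,\dots,1$ and every pair updated so far
> $$b_h=\sqrt{\frac{\iota}{m}}\Big(c_1\sigma_{\tilde P}(V_{h+1})+c_2\sqrt{\tilde r}\Big)+\frac{4C+(c_1+c_2)\sqrt{C\iota}+c_3\iota}{m},$$
> $$Q_h(s,a)=\min\{1,\ \tilde r+\tilde PV_{h+1}+b_h\},\qquad V_h(s)=\max_aQ_h(s,a).$$
> Pairs not yet updated keep $Q_h=1$.

The original pseudocode also caps each summand of the bonus at 1 before multiplying it by a constant larger than 1. If one of these caps is active, both versions give $Q_h=1$, so the two algorithms coincide.

For a pair not yet updated, set $m(s,a)=C+1$. The updates of a pair divide its records into *phases*, and $m(s,a)$ is always the full length of the current phase.

When $(s,a)$ and $h$ are fixed, we omit $(s,a)$ and write $\sigma=\sigma_P$ and $\tilde\sigma=\sigma_{\tilde P}$. Value functions without a subscript refer to step $h+1$. We also put

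$$\varepsilon=\sqrt{\frac{\iota}{m}},\qquad \lambda=\sqrt{\frac{S\iota+C}{m}},\qquad \xi=\frac{2C+4\sqrt{C\iota}+12\iota}{m},$$

so that $\varepsilon\le\lambda$ and $\xi\lesssim\lambda^2$. We assume $SAHK\ge5$, which gives $\iota\ge1$. Otherwise the regret is at most 4, and is zero if $A=1$, so the theorem is trivial.

Call the estimates *accurate* if, for every updated pair and every $h$,

$$|\tilde r-r|\le\sqrt8\,\varepsilon\sqrt{\tilde r}+\xi,\qquad |(\tilde P-P)U|\le\sqrt8\,\varepsilon\,\tilde\sigma(U)+\xi, \tag{2}$$

$$\big\|\sqrt{\tilde P}-\sqrt P\big\|_2\le8\lambda. \tag{3}$$

**Lemma 1.** *With probability at least $1-\delta/2$, the estimates are accurate at all times.*

The next two lemmas are deterministic. Write $D_h=V_h-U_h$. Fix $\eta>0$, which appears only in the analysis, and let

$$L=c\,(\iota/\eta+S\iota+C)$$

for a sufficiently large absolute constant $c\ge3$.

**Lemma 2.** *If the estimates are accurate, then $0\le D_h\le1$ for all $h$. Moreover, for all $s,a,h$,*

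$$Q_h(s,a)\le r+PV+\beta,\qquad\text{where}\quad 3\beta=\sigma(D)^2+\eta\,\sigma(U)^2+\eta r+\frac Lm .$$

Rather than summing these two variances over time, we cancel them with the identity $(Pf)^2=Pf^2-\sigma(f)^2$. Define the potential

$$W_h=V_h+D_h^2+\eta\,(1-U_h)^2 .$$

**Lemma 3.** *If the estimates are accurate, $(s,h)$ is reachable and $a$ maximizes $Q_h(s,\cdot)$, then*

$$W_h(s)\le(1+\eta)\,r(s,a)+P_{s,a}W_{h+1}+\frac{L}{m(s,a)} .$$

Thus $W$ is still optimistic, and its Bellman error involves only a reward and a count. Telescoping charges $2\eta$ for each episode, $L$ for each phase, and 2 for each false state or update. There are $O(SA\iota)$ phases, so the total is $O(\eta K+SAL\iota)$. Optimizing $\eta$ gives the theorem. Appendix A contains all proofs.

**Theorem 1** (Wu et al., 2021, Theorem 1). *Under Assumption 1, with probability at least $1-\delta$, CR-MVP satisfies*

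$$\mathrm{Regret}(K)\lesssim\sqrt{SAK}\,\iota+S^2A\,\iota^2+CSA\,\iota .$$

## 5. Conclusion and Future Work

The regret bound of CR-MVP follows from one potential inequality and a count of phases. Corruption enters the argument in two places: it changes at most $2C$ entries of each sample, and it interrupts at most $C$ episodes.

The term $S^2A$ comes only from the factor $S$ in the Hellinger bound (3). Improving it would require using more about the function $D$ than its range. Our argument also leaves the case of unknown $C$ untouched.

## References

Audibert, J.-Y., Munos, R., and Szepesvári, C. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410(19):1876–1902, 2009.

Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. In *ICML*, 2017.

Chen, L., Jain, R., and Luo, H. Improved no-regret algorithms for stochastic shortest path with linear MDP. In *ICML*, 2022.

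Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11, 2010.

Jin, T., Liu, J., Rouyer, C., Chang, W., Wei, C.-Y., and Luo, H. No-regret online reinforcement learning with adversarial losses and transitions. arXiv:2305.17380, 2023.

Lee, H. and Oh, M. Minimax optimal reinforcement learning with quasi-optimism. In *ICLR*, 2025.

Lykouris, T., Mirrokni, V., and Paes Leme, R. Stochastic bandits robust to adversarial corruptions. In *STOC*, 2018.

Lykouris, T., Simchowitz, M., Slivkins, A., and Sun, W. Corruption robust exploration in episodic reinforcement learning. arXiv:1911.08689, 2019.

Wang, Z., Zhou, D., Lui, J. C. S., and Sun, W. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

Wu, T., Yang, Y., Du, S. S., and Wang, L. On reinforcement learning with adversarial corruption and its application to block MDP. In *ICML*, PMLR 139:11296–11306, 2021.

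Zanette, A. and Brunskill, E. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. In *ICML*, 2019.

Zhang, Z., Ji, X., and Du, S. S. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In *COLT*, 2021.

Zhou, R., Zhang, Z., and Du, S. S. Sharp variance-dependent bounds in reinforcement learning: Best of both worlds in stochastic and deterministic environments. In *ICML*, 2023.

Zhou, R., Zhang, Z., Fazel, M., and Du, S. S. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## Appendix A. Proof of the Upper Bound

We use the following published inequality.

**Empirical Bernstein inequality** (Audibert et al., 2009, Theorem 1). *Let $X_1,\dots,X_n\in[0,1]$ be i.i.d. with mean $\mu$. Let $\bar X$ be their average and $v=\frac1n\sum_i(X_i-\bar X)^2$. For every $t>0$, with probability at least $1-3e^{-t}$,*

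$$|\bar X-\mu|\le\sqrt{2vt/n}+3t/n .$$

### A.1. Proof of Lemma 1

For each pair, draw in advance an i.i.d. list of outcomes (reward, next state), and let the $j$-th true visit to the pair reveal the $j$-th entry. For every $n\le KH$, apply the inequality with $t=4\iota$ to the first $n$ entries. Do this for the reward, for each $U_{h+1}$ evaluated at the next state, and for the indicator of each next state.

These are at most $SA\cdot KH\cdot(1+H+S)\le3(SAHK)^2$ applications. The probability that any fails is at most $9(SAHK)^2e^{-4\iota}\le\delta/2$. Suppose none fails.

Consider an update with $n=m+C$ records. *Up to order, these records and the first $n$ list entries differ in at most $2C$ positions.* Indeed, if the pair has had at most $n$ true visits, then all its true records come from those entries. If it has had more, then those entries have all been revealed, and all but $2C$ of them were recorded faithfully.

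It follows that the two averages of any $[0,1]$-valued function differ by at most $2C/n$. Its variance $v$ on the list entries is at most their mean squared distance from the recorded average. Hence $v\le\tilde v+2C/n$, where $\tilde v$ is its variance on the records. For each function above, the recorded average therefore differs from the true mean by at most

$$\sqrt{\frac{8\iota}{n}\Big(\tilde v+\frac{2C}n\Big)}+\frac{12\iota+2C}{n}\le\sqrt8\,\varepsilon\sqrt{\tilde v}+\xi .$$

This proves (2), because $\tilde v\le\tilde r$ for the reward.

For (3), let $\hat P$ be the next-state distribution of the $n$ list entries. Fix $s'$, and put $x=\sqrt{\hat P(s')}$ and $y=\sqrt{P(s')}$. The bound for the indicator of $s'$ gives

$$|x-y|\,(x+y)\le\sqrt8\,\varepsilon x+12\varepsilon^2 .$$

Hence $|x-y|\le6\varepsilon$. This is immediate if $x+y\le6\varepsilon$, and otherwise follows on dividing by $x+y$. Thus $\|\sqrt{\hat P}-\sqrt P\|_2\le6\varepsilon\sqrt S\le6\lambda$. Finally,

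$$\big\|\sqrt{\tilde P}-\sqrt{\hat P}\big\|_2^2\le\|\tilde P-\hat P\|_1\le4C/n\le4\lambda^2,$$

and the triangle inequality gives (3). ∎

### A.2. Proof of Lemma 2

**Optimism.** Clearly $D_h\le1$ and $D_{H+1}=0$. Suppose $D=D_{h+1}\ge0$. For an updated pair we have $\tilde\sigma(U)\le\tilde\sigma(V)+\sqrt{\tilde PD}$, so AM–GM gives

$$\sqrt8\,\varepsilon\,\tilde\sigma(U)\le\sqrt8\,\varepsilon\,\tilde\sigma(V)+\tilde PD+2\varepsilon^2 .$$

Insert this in (2), and use $\tilde PU+\tilde PD=\tilde PV$:

$$r+PU\le\tilde r+\tilde PV+\sqrt8\,\varepsilon\big(\tilde\sigma(V)+\sqrt{\tilde r}\big)+\frac{4C+8\sqrt{C\iota}+26\iota}{m}\le\tilde r+\tilde PV+b_h .$$

Thus $Q_h(s,a)\ge\min\{1,r+PU\}$. The same holds for a pair not yet updated, since there $Q_h=1$. Maximizing over $a$ gives $D_h\ge0$.

**One-step error.** For a pair not yet updated, $\beta\ge L/(3m)\ge1$, and there is nothing to prove. Consider an updated pair.

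Let $0\le f\le1$ and $g=f-Pf$, so that $|g|\le1$ and $\|g\sqrt P\|_2=\sigma(f)$. By (3), the triangle inequality and Cauchy–Schwarz,

$$\tilde\sigma(f)\le\big\|g\sqrt{\tilde P}\big\|_2\le\sigma(f)+8\lambda, \tag{4}$$

$$(\tilde P-P)f=\big\langle\sqrt{\tilde P}-\sqrt P,\ g\sqrt{\tilde P}+g\sqrt P\big\rangle\le8\lambda\big(2\sigma(f)+8\lambda\big). \tag{5}$$

Also, (2) gives $\tilde r\le r+\tilde r/2+4\varepsilon^2+\xi$, so $\sqrt{\tilde r}\lesssim\sqrt r+\lambda$. Therefore

$$\begin{aligned}
Q_h(s,a)-r-PV&\le(\tilde r-r)+(\tilde P-P)U+b_h+(\tilde P-P)D\\
&\lesssim\varepsilon\big(\sqrt{\tilde r}+\tilde\sigma(U)+\tilde\sigma(D)\big)+\lambda\,\sigma(D)+\lambda^2\\
&\lesssim\varepsilon\sqrt r+\varepsilon\,\sigma(U)+\lambda\,\sigma(D)+\lambda^2 .
\end{aligned}$$

The second line uses (2), (5) and $\tilde\sigma(V)\le\tilde\sigma(U)+\tilde\sigma(D)$. The third uses (4), the bound on $\sqrt{\tilde r}$, and $\varepsilon\le\lambda$. Applying AM–GM to the three products gives

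$$Q_h(s,a)-r-PV\le\tfrac13\big(\eta r+\eta\,\sigma(U)^2+\sigma(D)^2\big)+O(\varepsilon^2/\eta+\lambda^2).$$

The last term is at most $L/(3m)$ when $c$ is large enough. ∎

### A.3. Proof of Lemma 3

Since $V_h(s)=Q_h(s,a)$, Lemma 2 gives the first inequality below. Subtracting (1) from it gives $D_h(s)\le PD+\beta$. As $D_h(s)$ and $PD$ lie in $[0,1]$ and $\beta\ge0$, the second follows. The third holds because (1) implies $0\le1-U_h(s)\le P(1-U)$.

$$\begin{aligned}
V_h(s)&\le r+PV+\beta,\\
D_h(s)^2&\le(PD)^2+2\beta=PD^2-\sigma(D)^2+2\beta,\\
(1-U_h(s))^2&\le\big(P(1-U)\big)^2=P(1-U)^2-\sigma(U)^2 .
\end{aligned}$$

Add them with weights $1,1,\eta$. By the definition of $3\beta$, both variances cancel, leaving $W_h(s)\le(1+\eta)r+PW+L/m$. ∎

### A.4. Proof of Theorem 1

**One episode.** Fix episode $k$, omit the superscript $k$ on states and actions, and take $Q$, $W$ and $m$ as they are at the start of the episode. Let $\tau$ be the first step $h\le H$ at which the displayed state is false or an update has already occurred in this episode. If there is no such step, let $\tau=H+1$. Define

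$$Y_k=2\cdot\mathbf 1\{\tau\le H\}+\sum_{h<\tau}\frac{L}{m(s_h,a_h)} .$$

Suppose the estimates are accurate at the start of the episode, an event determined by the past. The event $\{h<\tau\}$ is determined before the outcome of step $h$ is drawn. On it, $a_h$ maximizes $Q_h(s_h,\cdot)$ at the true state, and $(s_h,h)$ is almost surely reachable. So Lemma 3 telescopes in expectation up to time $\tau$. Since rewards are nonnegative,

$$V_1^*(s_1)\le W_1(s_1)\le(1+\eta)\tilde V^k+\mathbb E_k\Big[W_\tau(s_\tau)+\sum_{h<\tau}\frac L{m(s_h,a_h)}\Big].$$

Now $W_{H+1}=\eta$, $W_h\le2+\eta$ and $\tilde V^k\le1$. Hence

$$V_1^*(s_1)-\tilde V^k\le2\eta+\mathbb E_kY_k . \tag{6}$$

**Counting.** Each step $h<\tau$ adds a record to the phase that $(s_h,a_h)$ was in at the start of the episode. A phase has at most $m$ records, so it contributes at most $L$ to all the $Y_k$ together. Each pair has at most $J=2+\log_2(KH)\lesssim\iota$ phases. An episode with $\tau\le H$ contains a false state or an update, so there are at most $C+SAJ$ such episodes. Thus, whether or not the estimates are accurate,

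$$0\le Y_k\le B:=2+SAL,\qquad \sum_kY_k\le2(C+SAJ)+SALJ\lesssim SAL\iota . \tag{7}$$

**High probability.** Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_ke^{-Y_k/B}\le e^{-\mathbb E_kY_k/(2B)}$. By successive conditioning,

$$\mathbb E\exp\Big(\frac1B\sum_k\big(\tfrac12\mathbb E_kY_k-Y_k\big)\Big)\le1 .$$

Markov's inequality and (7) show that, with probability at least $1-\delta/2$,

$$\sum_k\mathbb E_kY_k\le2\sum_kY_k+2B\log(2/\delta)\lesssim SAL\iota .$$

Intersect this event with that of Lemma 1, and sum (6) over $k$. With probability at least $1-\delta$,

$$\mathrm{Regret}(K)\lesssim\eta K+SA\,\iota\,\Big(\frac\iota\eta+S\iota+C\Big).$$

Taking $\eta=\iota\sqrt{SA/K}$ proves the theorem. ∎
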